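# Domain decomposition for barycentric multi-marginal optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Medina and Schmitzer asked whether domain decomposition can be applied to multi-marginal optimal transport. We give a positive answer for barycentric costs $\min_x\sum_l\lambda_lc_l(x,y_l)$, where $x$ ranges over a $d$-dimensional cube and the $c_l$ are Lipschitz in $x$ and satisfy a curvature condition. This covers Wasserstein barycenters, concave functions of a sum, and Ma–Trudinger–Wang costs on mutually $c$-convex domains.

Our scheme decomposes the space of the barycenter and adds a logarithmic barrier for its density to the entropic objective. With $n$ cells per axis, regularization $\varepsilon\le1$ and barrier weight $\tau\le1$, we prove linear convergence from the product initialization with factor $1-(\varepsilon\tau/n)^p/C$, where $p$ depends only on $d$. The bound depends neither on the marginals nor on their number.

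The barrier is essential. For the barycenter of two explicit two-point measures in the plane and $\varepsilon=n^{-2}$, the scheme without barrier needs exponentially many iterations in $n$ to reach a fixed accuracy. For the same class of costs, our proof also gives a polynomial rate for two-marginal entropic domain decomposition, with or without flow updates, when the decomposed marginal satisfies a lower mass bound.

## 1 Introduction

### 1.1 Motivation

**Multi-marginal optimal transport.** Let $\nu_1,\dots,\nu_m$ be probability measures on compact metric spaces $Y_1,\dots,Y_m$, and let $\Pi(\nu_1,\dots,\nu_m)$ be the set of their couplings. We consider
$$
\mathrm{MOT}:=\min_{\gamma\in\Pi(\nu_1,\dots,\nu_m)}\int \mathbf c\,d\gamma,
\qquad
\mathbf c(y_1,\dots,y_m):=\min_{x\in X}\sum_{l=1}^m\lambda_l\,c_l(x,y_l),
\tag{1}
$$
where $X$ is a cube and the weights $\lambda_l>0$ sum to one. We call such costs *barycentric*. Problem (1) is the matching problem for teams of Carlier and Ekeland [8]. For the squared distance it is the problem of Gangbo and Święch [12], and it is equivalent to finding a Wasserstein barycenter [1]. It can be solved by iterative Bregman projections [4, 16] and, for discrete measures in fixed dimension, exactly in polynomial time [2]. These methods work with each marginal as a whole.

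**Domain decomposition for optimal transport.** For two marginals, Benamou [3] proposed to cut one of the two spaces into cells and to re-optimize the current plan on each cell, alternating between two staggered partitions. Bonafini and Schmitzer [7] turned the entropic version into an efficient parallel solver and proved linear convergence. Their contraction factor is exponentially close to $1$ as the regularization $\varepsilon$ vanishes, although they observed fast convergence on geometric problems.

On fine partitions the iterates can freeze in suboptimal states [6]. Medina and Schmitzer [19] introduced flow updates to counter this and proved convergence of the resulting hybrid scheme, without a rate. Their article ends with the question whether domain decomposition extends to multi-marginal transport.

**Two obstructions.** There are two natural extensions to (1), and both run into trouble for the squared distance.

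The first decomposes one of the prescribed marginals. Without regularization it has non-optimal fixed points, even when this marginal is uniform on a square (Example 2.5).

The second decomposes $X$, the space in which the barycenter lives. But the barycenter may have holes, and no information crosses a cell without mass. Entropic regularization fills the holes with only an exponentially small amount of mass.

### 1.2 Contributions and outline

**A barrier scheme.** We follow the second route and modify the objective. Fix a reference probability $\mu$ on $X$, such as the Lebesgue measure or a fine pixel grid. Over plans $\pi_l\in\Pi(\rho\mu,\nu_l)$ with a common, unknown density $\rho$, we minimize
$$
E(\boldsymbol\pi):=\sum_{l=1}^m\lambda_l\Big[\langle c_l,\pi_l\rangle+\varepsilon\,\mathrm{KL}(\pi_l|\mu\otimes\nu_l)\Big]+\tau\int_X(\rho-1-\log\rho)\,d\mu .
\tag{2}
$$
For $\tau=0$ this is the usual entropic barycenter problem. The last term acts only on $\rho$, so the optimal plans keep their Gibbs form. The scheme is defined in Section 3.

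**Polynomial convergence.** Let $\Delta(\boldsymbol\pi):=E(\boldsymbol\pi)-\min E$, and let $G(\boldsymbol\pi)$ be the sum of the optimality gaps of all cell problems of the two partitions. Under Assumption 2.2 on the costs and on $\mu$, and for $\varepsilon,\tau\in(0,1]$, Theorem 4.6 states that every feasible $\boldsymbol\pi$ with finite objective satisfies
$$
\min\{1,\Delta(\boldsymbol\pi)\}\le C\Big(\frac{n}{\varepsilon\tau}\Big)^{p}\,G(\boldsymbol\pi).
$$
Here $n$ is the number of cells per axis and $p=p(d)$. The constant $C$ depends only on $d$ and on the constant in the assumption.

Linear convergence follows. In particular, the unregularized problem (1) is solved to accuracy $\delta$ in a number of iterations that is polynomial in $n/\delta$ and independent of $m$ (Corollary 4.7). The marginals are arbitrary. We count iterations, not arithmetic operations, and we do not optimize $p$.

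**A rate for the hybrid scheme.** Under the same assumption, the proof gives the factor $1-(\varepsilon/n)^p/C$ for the two-marginal algorithms of [7] and [19] (Corollary 4.8). In this setting it replaces the exponential dependence on $1/\varepsilon$ in [7] by a polynomial one.

**Freezing without the barrier.** Section 5 treats an explicit barycenter problem in the plane, with the same initialization as in the upper bound. For large $n$ and small $\varepsilon$ and $\tau$, the number of iterations needed to reach a fixed accuracy is at least of order $\min\{\varepsilon/\tau,\ e^{\delta_0/(n\varepsilon)}\}$, where $\delta_0>0$ is absolute. Thus the barrier cannot be dropped, and a power of $1/\tau$ must appear in the upper bound.

**Origin of the techniques.** Bounding the gap by a dual candidate glued from cell potentials is the strategy of [7]. Lemma 4.3 is a quantitative, entropic version of the principle that locally $c$-convex functions are globally $c$-convex under the Ma–Trudinger–Wang (MTW) condition [20, 17]. Lemma 4.4 uses the path method for Markov chains [14, 11].

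Penalties on the barycenter are studied in [5, 9], logarithmic barriers come from interior point methods, and heavy tails have been used to escape from wells in simulated annealing [21]. For the Sinkhorn algorithm, rates polynomial in $\varepsilon$ are proved in [10].

## 2 Background

### 2.1 Setting and notation

- $X=[0,1]^d$, $n\ge2$ is even, $\varepsilon\in(0,1]$ and $\tau\in[0,1]$. The costs $c_l$ are continuous on $X\times Y_l$.
- $\|\cdot\|$ is the total variation norm, and $\langle f,\zeta\rangle=\int f\,d\zeta$.
- $\varphi(s):=s\log s-s+1$ and $\psi(s):=s-1-\log s$. We set $\mathrm{KL}(\zeta|q):=\int\varphi(d\zeta/dq)\,dq$ if $\zeta\ll q$, and $+\infty$ otherwise.
- For probabilities, Pinsker's inequality reads $\|\zeta-q\|^2\le2\,\mathrm{KL}(\zeta|q)$.
- A bar denotes the average over the marginals, as in $\bar a=\sum_l\lambda_la_l$.

We use the standard staggered partitions of [7, 19].

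**Definition 2.1 (Basic and composite cells).** The *basic cells* are the closed cubes $X_i:=(i+[0,1]^d)/n$ for $i\in I:=\{0,\dots,n-1\}^d$. With coordinatewise rounding, let
$$
A(i):=\{j\in I:\lfloor j/2\rfloor=\lfloor i/2\rfloor\},\qquad B(i):=\{j\in I:\lceil j/2\rceil=\lceil i/2\rceil\}.
$$
These sets form two partitions $\mathcal J_A$ and $\mathcal J_B$ of $I$. For $J\in\mathcal J:=\mathcal J_A\cup\mathcal J_B$, the *composite cell* is $X_J:=\bigcup_{i\in J}X_i$.

Two basic cells are *adjacent* if their indices differ by a coordinate unit vector. We will use two facts.

- **(P1)** Adjacent basic cells lie in a common composite cell.
- **(P2)** Two basic cells containing a point $x$ are linked by at most $d$ adjacency steps through cells containing $x$.

### 2.2 Barycentric costs

**Assumption 2.2.** There is a constant $L\ge1$ with the following properties.

- **(A1)** For all $l$ and $y\in Y_l$, the function $c_l(\cdot,y)$ is $L$-Lipschitz.
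- **(A2)** For all $l$, $y\in Y_l$ and $x_0,x_1\in X$, there is an $L$-Lipschitz curve $(x_t)_{t\in[0,1]}$ in $X$ from $x_0$ to $x_1$ with the following property. The function $g(t,\tilde y):=c_l(x_t,y)-c_l(x_t,\tilde y)$ has two derivatives in $t$, both continuous in $(t,\tilde y)$, and
$$\partial_t^2g\ge-L\,|\partial_tg|.$$
- **(A3)** The probability $\mu$ gives no mass to the boundaries of the basic cells, and $\mu(\{x'\in X_i:|x'-x|\le\varepsilon\})\ge(\varepsilon/n)^d/L$ for all $i\in I$ and $x\in X_i$.

From now on, $C$ denotes constants that depend only on $d$ and $L$.

If $L\ge(2\sqrt d)^d$, then (A3) holds for the Lebesgue measure. It also holds for the uniform measure on the pixel centers of any grid that refines the basic cells and has spacing at most $\varepsilon/\sqrt d$.

**Example 2.3.** Let $c_l(x,y)=V(x)-x\cdot g_l(y)+W_l(y)$, with $V$ Lipschitz and the $g_l$ uniformly bounded. Then (A1) holds, and (A2) holds with straight segments. This includes the squared distance.

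It also includes $\mathbf c=-\Phi(\sum_l\lambda_lg_l(y_l))$ for any convex $\Phi:\mathbb R^d\to\mathbb R$. Take a closed ball $K$ containing the values of all $g_l$, and set $V(x)=\max_{z\in K}(x\cdot z-\Phi(z))$. Let $x$ range over a cube containing $\partial\Phi(K)$, and rescale this cube to $[0,1]^d$.

More generally, (A2) follows from the condition of Ma, Trudinger and Wang [18]. For a smooth cost with invertible $D^2_{xy}c$, let
$$
\mathfrak S(x,y;\xi,\eta):=-\frac{d^2}{ds^2}\Big|_{s=0}D^2_{xx}c(x,y_s)(\xi,\xi),
$$
where $y_0=y$, $\dot y_0=\eta$ and $s\mapsto\nabla_xc(x,y_s)$ is affine. This expression is quadratic in $\xi$ and in $\eta$. The *weak MTW condition* asks that $\mathfrak S\ge0$ whenever $\xi\cdot D^2_{xy}c\,\eta=0$. The next computation follows [15, 13].

**Lemma 2.4 (MTW costs).** *Let $\tilde X,Y\subset\mathbb R^d$ be compact with nonempty interior, and let $c$ be $C^4$ near $\tilde X\times Y$ with $D^2_{xy}c$ invertible. Suppose that the maps $\nabla_yc(\cdot,y)$ on $\tilde X$ and $\nabla_xc(x,\cdot)$ on $Y$ are injective with convex images, and that the weak MTW condition holds. Then (A1) and (A2) hold for some $L$, after a bi-Lipschitz identification of $\tilde X$ with the cube.*

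*Proof.* The set $\tilde X$ is bi-Lipschitz equivalent to a convex body, and hence to the cube. Such an identification affects only the constant in (A1) and (A2), so we work on $\tilde X$. Condition (A1) is clear.

Choose $x_t$ such that $t\mapsto\nabla_yc(x_t,y)$ is affine. Fix $t$, and put $x=x_t$ and $\xi=\dot x_t$. Join $y$ to $\tilde y$ by the curve $y_s$ along which $\nabla_xc(x,y_s)$ is affine. Both curves have uniformly bounded speed, and
$$\xi\cdot D^2_{xy}c(x,y_s)\,\dot y_s=-\partial_tg(t,\tilde y)\qquad\text{for all }s\in[0,1].$$
Keep the curve $y_s$ fixed and let $H(s):=\partial_t^2c(x_t,y_s)$. Then $H'(0)=0$ and $H''(s)=-\mathfrak S(x,y_s;\xi,\dot y_s)$. Therefore
$$\partial_t^2g=H(0)-H(1)=\int_0^1(1-s)\,\mathfrak S(x,y_s;\xi,\dot y_s)\,ds.$$
Split $\eta$ into its components parallel and orthogonal to $(D^2_{xy}c)^\top\xi$. The MTW condition applies to the orthogonal component, so $\mathfrak S\ge-K|\xi||\eta|\,|\xi\cdot D^2_{xy}c\,\eta|$ with a uniform constant $K$. This gives (A2). ∎

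### 2.3 Decomposition along a prescribed marginal

The most direct extension of Benamou's algorithm restricts the plan to a cell in the first marginal space and re-solves the multi-marginal problem there. It can stop at a wrong plan.

**Example 2.5.** Consider three marginals in $\mathbb R^2$, the first being uniform on $[-1,1]^2$. Take the cost $-x\cdot(y+z)-y\cdot z$, which is equivalent to the barycenter cost. For $j\in\{-1,0,1\}$ and large $R$, define $y_j,z_j$ by
$$y_j+z_j=R\,(j,|j|/2),\qquad y_j-z_j=R\,(1.1\,j,0).$$
Send each $x$ to the pair $(y_j,z_j)$ that maximizes $x\cdot(y_j+z_j)-\frac34R|j|$, and let this plan define the other two marginals. The regions of types $1$ and $-1$ have positive area and distance $1/2$. Moreover,
$$(y_{\pm1}-y_0)\cdot(z_{\pm1}-z_0)=0.01R^2,\qquad (y_1-y_{-1})\cdot(z_1-z_{-1})=-0.21R^2.$$

A cell of diameter less than $1/2$ contains at most two types, $0$ and $j$. A competitor on this cell gives the same mass $w$ to $(y_0,z_j)$ and $(y_j,z_0)$. Correcting the $z$-coordinates of this mass lowers the cost by $w(0.01R^2-O(R))$. Among plans without such pairs, ours is optimal by construction. It is therefore optimal on every small cell.

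It is not globally optimal. Exchanging the $z$-coordinates between masses $w$ of types $1$ and $-1$ lowers the cost by $w(0.21R^2-O(R))$.

## 3 Barrier scheme

### 3.1 Definition of the scheme

**Definition 3.1 (States and cell problems).** A *state* is a family $\boldsymbol\pi=(\pi_1,\dots,\pi_m)$ with $\pi_l\in\Pi(\rho\mu,\nu_l)$ for a common density $\rho$, and with $E(\boldsymbol\pi)<\infty$.

Let $S$ be a composite cell or $X$. Denote by $\nu_{l,S}$ the $Y_l$-marginal of the restriction of $\pi_l$ to $S\times Y_l$, and by $E_S$ the objective (2) with $\mu$ restricted to $S$. A family of measures on the spaces $S\times Y_l$ is *admissible* if it has $Y_l$-marginals $\nu_{l,S}$, a common $X$-marginal, and finite $E_S$. The *problem on $S$* is to minimize $E_S$ over admissible families.

Let $G_J(\boldsymbol\pi)$ be the optimality gap of the restriction of $\boldsymbol\pi$ in the problem on $X_J$. We set
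$$G(\boldsymbol\pi):=\sum_{J\in\mathcal J}G_J(\boldsymbol\pi),\qquad\Delta(\boldsymbol\pi):=E(\boldsymbol\pi)-\min E.$$

> **Algorithm 1 (Barrier scheme).**
>
> Start from $\pi^0_l=\mu\otimes\nu_l$. For $k=1,2,\dots$:
>
> 1. Select $\mathcal J_A$ if $k$ is odd, and $\mathcal J_B$ if $k$ is even.
> 2. For each $J$ in this partition, compute the marginals $\nu_{l,X_J}$ of $\boldsymbol\pi^{k-1}$ and solve the problem on $X_J$.
> 3. Let $\boldsymbol\pi^k$ be the sum of the solutions.

The cell problems in one iteration are independent. As for two marginals, only the $Y_l$-marginals on the basic cells need to be stored.

A state induces the multi-marginal plan
$$\gamma[\boldsymbol\pi]:=\int_X\pi_{1,x}\otimes\dots\otimes\pi_{m,x}\;\rho(x)\,d\mu(x)\in\Pi(\nu_1,\dots,\nu_m),$$
where $\pi_{l,x}$ is the conditional law of $y_l$ given $x$.

**Lemma 3.2 (Regularization error).** *Assume (A1) and (A3). Every state satisfies $\langle\mathbf c,\gamma[\boldsymbol\pi]\rangle\le E(\boldsymbol\pi)$, and*
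$$\min E\le\mathrm{MOT}+C\big(\sqrt{n\varepsilon}+\sqrt\tau\big).$$

*Proof.* The first claim holds because $\mathbf c\le\sum_l\lambda_lc_l(x,y_l)$ and the penalties in (2) are nonnegative.

For the second, draw $(y_l)_l$ from an optimal plan for (1), and choose a minimizer $x^*$ in the definition of $\mathbf c$ measurably. With probability $1-\tau$, draw $x$ from $\mu$ conditioned on $|x-x^*|\le\varepsilon$. With probability $\tau$, draw $x$ from $\mu$. Let $\pi_l$ be the law of $(x,y_l)$.

The transport cost is at most $\mathrm{MOT}+C(\varepsilon+\tau)$. By (A3) we have $\pi_l\le L(n/\varepsilon)^d\,\mu\otimes\nu_l$, and $\rho\ge\tau$ by construction. The penalties are therefore at most $\varepsilon\log(L(n/\varepsilon)^d)+\tau\log(1/\tau)$. ∎

### 3.2 The cell problems

**Definition 3.3 (Soft transform).** For a cost $c$ on $X\times Y$ and a nonzero finite measure $\sigma\ge0$ on $Y$, the *soft transform* of $\sigma$ is the pair $(\alpha,\kappa)$ given by
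$$
\alpha(x):=-\varepsilon\log\int_Ye^{-c(x,y)/\varepsilon}\,d\sigma(y),\qquad \kappa(x):=e^{(\alpha(x)-c(x,\cdot))/\varepsilon}\,\sigma .
$$
Each $\kappa(x)$ is a probability on $Y$. Under (A1), $\alpha$ is $L$-Lipschitz on $X$.

Fix $S$ and marginals $\nu_{l,S}\le\nu_l$ of equal positive mass. Positivity holds for every state if $\tau>0$. By Proposition 3.5 it also holds along Algorithm 1 if $\tau=0$.

For a bounded Borel function $a$ on $S$, let $q_l[a]$ be the measure on $S\times Y_l$ with $Y_l$-marginal $\nu_{l,S}$ whose conditional law given $y$ is proportional to $e^{(a-c_l(\cdot,y))/\varepsilon}\mu$ on $S$.

**Lemma 3.4 (Primal-dual gap).** *Let $\tau>0$, and let $a_1,\dots,a_m$ be bounded Borel functions with $\inf_S\bar a>0$. On admissible families, $E_S$ differs by a constant from*
$$
\varepsilon\sum_l\lambda_l\,\mathrm{KL}(\pi_l\,|\,q_l[a_l])+\tau\int_S\psi(\rho\,\bar a/\tau)\,d\mu .
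\tag{3}
$$
*In particular, for $S=X$, the expression (3) is an upper bound for $\Delta(\boldsymbol\pi)$. If $\tau=0$ and $\bar a=0$, the same holds without the last term.*

*Proof.* The $Y_l$-marginals are fixed. Hence, up to a constant, $\varepsilon\,\mathrm{KL}(\pi_l|q_l[a_l])$ equals
$$\langle c_l,\pi_l\rangle+\varepsilon\,\mathrm{KL}(\pi_l|\mu\otimes\nu_l)-\int_Sa_l\rho\,d\mu.$$
Up to a constant, the last term of (3) equals $\int_S(\bar a\rho-\tau\log\rho)\,d\mu$. The terms $\int_S\bar a\rho\,d\mu$ cancel, and $\int_S\rho\,d\mu$ is fixed. This proves the identity. The bound on $\Delta$ follows because (3) is nonnegative. ∎

Let $U(s):=\varepsilon\log s-\tau/s$. This is an increasing bijection from $(0,\infty)$ onto $\mathbb R$.

**Proposition 3.5 (Cell minimizers).** *Assume (A1). The problem on $S$ has a unique minimizer. It has the form*
$$
\pi^S_l(dx,dy)=\rho_S(x)\,\mu(dx)\,\kappa_{l,S}(x)(dy),\qquad U(\rho_S)+\sum_l\lambda_l\alpha_{l,S}=0\ \text{ on }S,
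\tag{4}
$$
*where $(\alpha_{l,S},\kappa_{l,S})$ are soft transforms for $c_l$. The functions $\varepsilon\log\rho_S$ and $\tau/\rho_S$ are $L$-Lipschitz. Every admissible family satisfies*
$$
E_S(\boldsymbol\pi)-E_S(\boldsymbol\pi^S)=\varepsilon\sum_l\lambda_l\,\mathrm{KL}(\pi_l|\pi_l^S)+\tau\int_S\psi(\rho/\rho_S)\,d\mu .
\tag{5}
$$

*Proof.* Consider the compact convex set of $m$-tuples $(\alpha_l)$ of $L$-Lipschitz functions on $S$ that vanish at a fixed point $x_S$. Given such a tuple, put $\rho=U^{-1}(t-\bar\alpha)$, where $t\in\mathbb R$ is chosen so that $\rho\mu$ has the prescribed mass on $S$. Define
$$\sigma_l(dy):=\Big(\int_Se^{(\alpha_l-c_l(\cdot,y))/\varepsilon}\rho\,d\mu\Big)^{-1}\nu_{l,S}(dy).$$
Map $\alpha_l$ to the potential in the soft transform of $\sigma_l$, minus its value at $x_S$. This map is continuous, so it has a fixed point by Schauder's theorem.

At the fixed point, the measure $e^{(\alpha_l-c_l)/\varepsilon}(\rho\mu)\otimes\sigma_l$ has $Y_l$-marginal $\nu_{l,S}$. Its $X$-marginal is a multiple of $\rho\mu$, and the multiple is $1$ by comparison of masses. Subtracting $t$ from each $\alpha_l$ and rescaling $\sigma_l$ gives (4).

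The function $U(\rho_S)$ is $L$-Lipschitz, and both summands of $U$ are nondecreasing. Hence $\varepsilon\log\rho_S$ and $\tau/\rho_S$ are $L$-Lipschitz.

Finally, apply Lemma 3.4 with $a_l=\alpha_{l,S}+\varepsilon\log\rho_S$. Then $q_l[a_l]=\pi_l^S$ and $\bar a=\tau/\rho_S$. This yields (5), and with it optimality and uniqueness. ∎

For $\tau=0$, equation (4) says that $\rho$ decays exponentially in the mean potential. For $\tau>0$ it decays only like the reciprocal of the potential. This difference drives the results of the next two sections.

## 4 Convergence of the barrier scheme

Throughout this section, Assumption 2.2 holds, $\tau>0$, and $N:=n/(\varepsilon\tau)$.

We write $a\lesssim b$ if $a\le CN^pb$ with $p$ depending only on $d$. We call a quantity *small* if it is at most $1/(CN^p)$ for sufficiently large $C$ and $p=p(d)$. Only finitely many smallness conditions will be imposed.

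By (A3), if $w>0$ and $\varepsilon\log w$ is $C$-Lipschitz on $X_i$, then
$$\max_{X_i}w\lesssim\int_{X_i}w\,d\mu.\tag{6}$$

In Sections 4.1 and 4.2 we fix one marginal and omit the index $l$.

### 4.1 Gluing of cell potentials

**Lemma 4.1 (Properties of soft transforms).** *Let $(\alpha,\kappa)$ and $(\alpha',\kappa')$ be soft transforms.*

1. *If $|x-x'|\le\varepsilon$, then*
$$\|\kappa(x')-\kappa'(x')\|+\big|(\alpha-\alpha')(x')-(\alpha-\alpha')(x)\big|\le C\,\|\kappa(x)-\kappa'(x)\|.$$
2. *Along a curve from (A2), the function $f(t)=c(x_t,y)-\alpha(x_t)$ satisfies $f''\ge-L|f'|-L^2\varepsilon/4$.*

*Proof.* **Item 1.** The function $w=e^{(c(x,\cdot)-c(x',\cdot))/\varepsilon}$ takes values in $[e^{-L},e^L]$, and
$$\kappa(x')=\frac{w\,\kappa(x)}{\langle w,\kappa(x)\rangle},\qquad\alpha(x')-\alpha(x)=-\varepsilon\log\langle w,\kappa(x)\rangle.$$
The same formulas hold for $(\alpha',\kappa')$ with the same $w$. The claim follows.

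**Item 2.** We have $f(t)=\varepsilon\log\int e^{g(t,\cdot)/\varepsilon}d\sigma$. Under $\kappa(x_t)$, the function $\partial_tg$ has mean $f'$. Let $s^2$ be its variance. Then
$$f''=\langle\partial_t^2g,\kappa(x_t)\rangle+\frac{s^2}\varepsilon\ge-L(|f'|+s)+\frac{s^2}\varepsilon\ge-L|f'|-\frac{L^2\varepsilon}4.\qquad∎$$

Now let a soft transform $(\alpha_J,\kappa_J)$ be given for each $J\in\mathcal J$. Define their *mismatch* by
$$\omega:=\max_{i\in I}\max_{x\in X_i}\|\kappa_{A(i)}(x)-\kappa_{B(i)}(x)\|.$$
By (P1) and (P2), we have $\|\kappa_J-\kappa_{J'}\|\le(d+1)\omega$ on $X_J\cap X_{J'}$ for all $J,J'\in\mathcal J$. This intersection is convex, so Lemma 4.1 gives
$$\operatorname{osc}_{X_J\cap X_{J'}}(\alpha_J-\alpha_{J'})\lesssim\omega.\tag{7}$$

**Lemma 4.2 (Gluing).** *Let $r:=\varepsilon/(2n)$. There are a bounded Borel function $\alpha$ on $X$ and constants $t_J$ such that*
$$|\alpha(x)-\alpha_J(x)-t_J|\lesssim\omega\qquad\text{whenever }\operatorname{dist}(x,X_J)\le r.$$

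*Proof.* Consider the grid formed by the vertices and edges of the basic cells. For each edge $\{z,z'\}$, choose a composite cell $X_J$ containing it, and set $\beta(z,z'):=\alpha_J(z')-\alpha_J(z)$. By (7), another choice of $J$ changes this value by $\lesssim\omega$. Every grid square lies in a composite cell, so the sum of $\beta$ around it is $\lesssim\omega$ in absolute value.

Let $b(z)$ be the sum of $\beta$ along the path from $0$ to the vertex $z$ that adjusts the coordinates one after the other. The paths to the two ends of an edge, together with that edge, enclose a ladder of at most $dn$ grid squares. Hence $|b(z')-b(z)-\beta(z,z')|\lesssim\omega$.

We can therefore choose $t_J$ with $|b-\alpha_J-t_J|\lesssim\omega$ at all vertices in $X_J$. Each nonempty intersection $X_J\cap X_{J'}$ contains a vertex, so (7) gives
$$|\alpha_J+t_J-\alpha_{J'}-t_{J'}|\lesssim\omega\qquad\text{on }X_J\cap X_{J'}.\tag{8}$$

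Define $\alpha(x):=\alpha_{J'}(x)+t_{J'}$, where $X_{J'}$ is the first composite cell containing $x$ in some fixed order. Suppose that $\operatorname{dist}(x,X_J)\le r$. Since $r<1/n$ and both cells are boxes of the grid, the projection $x'$ of $x$ onto $X_J$ also lies in $X_{J'}$. Apply (8) at $x'$, and use Lemma 4.1 to pass from $x'$ to $x$. ∎

The next lemma shows that $c(\cdot,y)-\alpha$ has no deep secondary wells. It is the only place where (A2) enters the convergence proof.

**Lemma 4.3 (No secondary wells).** *Let $\omega$ be small, and let $\alpha$ be given by Lemma 4.2. Along every curve from (A2), the function $f(t)=c(x_t,y)-\alpha(x_t)$ satisfies*
$$f(t)\le\max\{f(0),f(1)\}+C\varepsilon\qquad\text{for all }t\in[0,1].$$

*Proof.* Put $\ell:=r/L$ and $\xi:=\varepsilon\ell^2/8$. Since $\omega$ is small, the error in Lemma 4.2 is at most $\xi$. Let $M:=2+L+L^2/4$ and $v(t):=M\varepsilon\,e^{(L+1)t}$, so that $v''-L|v'|\ge M\varepsilon$.

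Choose $t_0$ with $(f+v)(t_0)\ge\sup(f+v)-\xi$, and choose $J$ with $x_{t_0}\in X_J$. The function $f_J(t):=c(x_t,y)-\alpha_J(x_t)-t_J$ is within $\xi$ of $f$ for $|t-t_0|\le\ell$.

Suppose that $[t_0-\ell,t_0+\ell]\subset[0,1]$, and consider $f_J+v-\varepsilon(t-t_0)^2/2$ on this interval. At $t_0$ it is at least $\sup(f+v)-2\xi$. At both ends it is at most $\sup(f+v)-3\xi$. It therefore has an interior maximum. At that point $f_J''\le\varepsilon-v''$ and $|f_J'|\le|v'|+\varepsilon$, so
$$f_J''+L|f_J'|\le(1+L-M)\,\varepsilon<-L^2\varepsilon/4.$$
This contradicts Lemma 4.1.

Hence $t_0$ is within $\ell$ of $0$ or $1$. Since $f_J$ is $2L^2$-Lipschitz, $f(t_0)\le\max\{f(0),f(1)\}+C\varepsilon$. The claim follows from the choice of $t_0$ and from $0\le v\le C\varepsilon$. ∎

### 4.2 Estimate for a single marginal

For a probability $\zeta$ on $X$, let $\zeta_J$ denote its normalized restriction to $X_J$.

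**Lemma 4.4 (Entropy factorization).** *Let $q\ll\mu$ be a probability, let $q_i:=q(X_i)$, and let $\Lambda\ge1$. Suppose that $q_i\ge e^{-\Lambda}$ for all $i$. Suppose also that every $i$ is linked to a fixed $i_*$ by a chain of adjacent cells $j$ with $q_i\le\Lambda q_j$. Then every probability $\zeta\ll q$ satisfies*
$$\mathrm{KL}(\zeta|q)\le C\Lambda^2n^{2d}H,\qquad H:=\sum_{J\in\mathcal J}\zeta(X_J)\,\mathrm{KL}(\zeta_J|q_J).$$

*Proof.* Write $\zeta=v^2q$ with $v\ge0$. Put $w_J:=(\zeta(X_J)/q(X_J))^{1/2}$ and $e_i:=|w_{A(i)}-w_{B(i)}|$. The inequality $(\sqrt s-1)^2\le\varphi(s)$ gives
$$\sum_iq_ie_i^2\le2\sum_{J\in\mathcal J}\int_{X_J}(v-w_J)^2\,dq\le2H.$$
We may take the chains without repetitions. By (P1), $|w_{A(i)}-w_{A(i_*)}|$ is at most the sum of the $e_j$ along the chain from $i$. The Cauchy–Schwarz inequality gives $q_i(w_{A(i)}-w_{A(i_*)})^2\le2\Lambda n^dH$.

Regard $w=w_{A(i)}$ as a random variable under the weights $q_i$. We have shown that $\operatorname{Var}w\le2\Lambda n^{2d}H$. Since $\mathbb Ew^2=1$,
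$$\mathbb E(w-1)^2=2(1-\mathbb Ew)\le2\operatorname{Var}w.$$
Moreover $w^2\le e^\Lambda$, and $\varphi(s)\le C(1+\log_+s)(\sqrt s-1)^2$ for all $s\ge0$. The chain rule for the partition $\mathcal J_A$ now yields
$$\mathrm{KL}(\zeta|q)\le H+\mathbb E\,\varphi(w^2)\le H+C\Lambda\operatorname{Var}w.\qquad∎$$

**Proposition 4.5 (Dual candidate for one marginal).** *Let $\pi$ be a probability on $X\times Y$ with $Y$-marginal $\nu$, and let $\pi|_J$ be its restriction to $X_J\times Y$. For each $J\in\mathcal J$, let*
$$\pi^J(dx,dy)=\rho_J(x)\,\mu(dx)\,\kappa_J(x)(dy)$$
*be a measure on $X_J\times Y$ with the same $Y$-marginal $\nu_J$ as $\pi|_J$. Assume that $(\alpha_J,\kappa_J)$ is a soft transform, that $\varepsilon\log\rho_J$ is $L$-Lipschitz, and that $\rho_J\ge\tau/C$. Assume also that*
$$\Gamma:=\sum_{J\in\mathcal J}\mathrm{KL}\big(\pi|_J\,\big|\,\pi^J\big)<\infty.$$
*Let $\rho_A$ be the function equal to $\rho_{A(i)}$ on $X_i$, with any fixed choice on cell boundaries.*

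1. *The mismatch satisfies $\omega\lesssim\sqrt\Gamma$.*
2. *Suppose that $|\log\rho_{A(i)}-\log\rho_{B(i)}|\le\eta\le1$ on each $X_i$. Then there are a bounded Borel function $\alpha$ and constants $t_J$ with*
$$|\alpha-\alpha_J-t_J|\lesssim\sqrt\Gamma\ \text{ on }X_J,\qquad \mathrm{KL}\big(\pi\,\big|\,q[\alpha+\varepsilon\log\rho_A]\big)\lesssim\Gamma+\eta^2.$$

*Proof.* By (6), $\rho_J\lesssim1$. Let $\pi^A$ and $\pi^B$ be the sums of the $\pi^J$ over the two partitions. Pinsker's inequality gives
$$\|\pi-\pi^A\|+\|\pi-\pi^B\|\le C\sqrt\Gamma.\tag{9}$$

**Item 1.** Define $\rho_B,\kappa_A,\kappa_B$ piecewise, like $\rho_A$. We have
$$\rho_A(\kappa_A-\kappa_B)=(\rho_A\kappa_A-\rho_B\kappa_B)+(\rho_B-\rho_A)\kappa_B.$$
Hence $\int\|\kappa_A-\kappa_B\|\,\rho_A\,d\mu\le2\|\pi^A-\pi^B\|\le C\sqrt\Gamma$.

If the mismatch is attained at $x\in X_i$, then Lemma 4.1 gives $\|\kappa_{A(i)}-\kappa_{B(i)}\|\ge\omega/C$ within distance $\varepsilon$ of $x$. The claim follows from (A3) and the lower bound on $\rho_A$.

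**Item 2, if $\Gamma$ is small.** Take $\alpha$ and $t_J$ from Lemma 4.2, whose error is then at most $\varepsilon$. Let $q:=q[\alpha+\varepsilon\log\rho_A]$. Its conditional law given $y$ is
$$q^y=Z^{-1}e^{-f/\varepsilon}\rho_A\,\mu,\qquad f:=c(\cdot,y)-\alpha.$$

We check the assumptions of Lemma 4.4 for $q^y$. On each closed basic cell, $f$ is within $\varepsilon$ of a $2L$-Lipschitz function. Thus $\operatorname{osc}_Xf\lesssim1$. With $F_i:=\inf_{X_i}f$, condition (A3) and the bounds on $\rho_A$ give
$$e^{-F_i/\varepsilon}\lesssim Z\,q^y(X_i)\lesssim e^{-F_i/\varepsilon}.$$
Choose $x_i\in X_i$ with $f(x_i)\le F_i+\varepsilon$, and let $i_*$ minimize $F_i$. Join $x_i$ to $x_{i_*}$ by a curve from (A2). By Lemma 4.3, every basic cell $X_j$ that meets this curve has $F_j\le F_i+C\varepsilon$. By (P2), these cells contain a chain of adjacent cells from $i$ to $i_*$. So Lemma 4.4 applies with $\Lambda\lesssim1$, uniformly in $y$.

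Apply it to the conditional law $\pi^y$ and integrate in $y$. Since $\pi^y(X_J)\,\nu(dy)=\nu_J(dy)$, we obtain
$$\mathrm{KL}(\pi|q)\lesssim\sum_{J\in\mathcal J}\int\mathrm{KL}(\pi^y_J|q^y_J)\,d\nu_J(y).\tag{10}$$

Let $\hat q_J^y$ be the conditional law of $\pi^J$ given $y$. Then $q_J^y$ is proportional to $e^{u_J}\hat q_J^y$, where
$$u_J:=\frac{\alpha-\alpha_J-t_J}\varepsilon+\log\frac{\rho_A}{\rho_J}.$$
This function does not depend on $y$. Almost everywhere on $X_J$ it satisfies $|u_J|\le2$ and $|u_J|\lesssim\sqrt\Gamma+\eta$. Using $\log s\le s-1$, we find
$$
\begin{aligned}
\int\mathrm{KL}(\pi^y_J|q^y_J)\,d\nu_J
&=\mathrm{KL}\big(\pi|_J\,\big|\,\pi^J\big)-\langle u_J,\pi|_J\rangle+\int\log\langle e^{u_J},\hat q^y_J\rangle\,d\nu_J\\
&\le\mathrm{KL}\big(\pi|_J\,\big|\,\pi^J\big)+\langle u_J,\pi^J-\pi|_J\rangle+\langle e^{u_J}-1-u_J,\pi^J\rangle.
\end{aligned}
$$
Sum over $J$ and use (9) and (10). The result is
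$$\mathrm{KL}(\pi|q)\lesssim\Gamma+(\sqrt\Gamma+\eta)\sqrt\Gamma+(\sqrt\Gamma+\eta)^2\lesssim\Gamma+\eta^2.$$

**Item 2, if $\Gamma$ is not small.** Now $1\lesssim\Gamma$. Take $\alpha=0$, and let $-t_J$ be any value of $\alpha_J$ on $X_J$. The first bound is then immediate.

The density of $\pi^A$ with respect to $\mu\otimes\nu$ is $\lesssim1$, by (6) applied for each fixed $y$. The density of $q$ is $\gtrsim e^{-C/\varepsilon}$. Hence $\log(d\pi^A/dq)\lesssim1$, and
$$\mathrm{KL}(\pi|q)=\mathrm{KL}(\pi|\pi^A)+\int\log\frac{d\pi^A}{dq}\,d\pi\lesssim\Gamma+1\lesssim\Gamma.\qquad∎$$

Proposition 4.5 requires no smallness of $\Gamma$. This allows us to average it over any number of marginals.

### 4.3 Polynomial convergence

**Theorem 4.6 (Local-to-global inequality).** *Let Assumption 2.2 hold, and let $\varepsilon,\tau\in(0,1]$. There are $p=p(d)$ and $C=C(d,L)$ such that, for every $m$, all weights, all marginals and every state,*
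$$\min\{1,\Delta(\boldsymbol\pi)\}\le C\Big(\frac n{\varepsilon\tau}\Big)^p\,G(\boldsymbol\pi).$$

*Proof.* We may assume that $G=G(\boldsymbol\pi)$ is small, since otherwise the claim is trivial. Let $\rho_J,\alpha_{l,J},\kappa_{l,J}$ describe the cell minimizers as in (4). Let $\Gamma_l$ be the quantity of Proposition 4.5 for the marginal $l$. By (5),
$$G=\varepsilon\sum_l\lambda_l\Gamma_l+\tau\sum_{J\in\mathcal J}\int_{X_J}\psi(\rho/\rho_J)\,d\mu.\tag{11}$$
In particular, $\sum_l\lambda_l\sqrt{\Gamma_l}\lesssim\sqrt G$.

**Step 1: there are no holes.** The last term of (11) is integrated against $\mu$, so it controls ratios of densities even in cells with very little mass. By (A3), each $X_i$ contains a point $x_i$ at which $\psi(\rho/\rho_{A(i)})+\psi(\rho/\rho_{B(i)})\lesssim G$. Hence
$$|\log\rho_{A(i)}(x_i)-\log\rho_{B(i)}(x_i)|\lesssim\sqrt G.\tag{12}$$
Since $G$ is small, the left-hand side is at most $1/n$.

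Let $M_J:=\max_{X_J}\tau/\rho_J$. The functions $\tau/\rho_J$ are $L$-Lipschitz. Therefore
$$M_{J'}\le e^{1/n}M_J+C/n$$
whenever $J$ and $J'$ share a basic cell.

As $\int\rho_A\,d\mu=1$, some $\rho_J$ is at least $1$ at some point, and for this cell $M_J\le C$. Every composite cell can be reached from it in at most $dn$ steps of the above kind. It follows that $M_J\le C$ for all $J$, that is, $\rho_J\ge\tau/C$. Proposition 4.5 now applies to every marginal.

**Step 2: the cell densities agree.** On $X_i$, equation (4) gives
$$U(\rho_{A(i)})-U(\rho_{B(i)})=\sum_l\lambda_l\,(\alpha_{l,B(i)}-\alpha_{l,A(i)}).$$
By (7) and item 1 of Proposition 4.5, the oscillation of this function on $X_i$ is $\lesssim\sum_l\lambda_l\sqrt{\Gamma_l}\lesssim\sqrt G$.

For $s\ge\tau/C$, the derivative $\varepsilon+\tau/s$ of $U$ with respect to $\log s$ lies in $[\varepsilon,C]$. Together with (12), this gives
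$$|U(\rho_{A(i)})-U(\rho_{B(i)})|+|\log\rho_{A(i)}-\log\rho_{B(i)}|\lesssim\sqrt G\qquad\text{on }X_i.\tag{13}$$

**Step 3: a global dual candidate.** Apply item 2 of Proposition 4.5 to each marginal, with $\eta\lesssim\sqrt G$. We obtain functions $\alpha_l$ and constants $t_{l,J}$. With $a_l:=\alpha_l+\varepsilon\log\rho_A$,
$$\sum_l\lambda_l\,\mathrm{KL}(\pi_l|q_l[a_l])\lesssim G.\tag{14}$$
Averaging the bounds on $\alpha_l-\alpha_{l,J}-t_{l,J}$ and using (4), we get
$$|\bar\alpha+U(\rho_J)-\bar t_J|\lesssim\sqrt G\qquad\text{on }X_J.$$
By (13), $|\bar t_{A(i)}-\bar t_{B(i)}|\lesssim\sqrt G$ for all $i$. Hence all $\bar t_J$ are within $\lesssim\sqrt G$ of a single constant. Subtract this constant from every $\alpha_l$, which does not change $q_l[a_l]$. Then $|\bar\alpha+U(\rho_A)|\lesssim\sqrt G$. Since $\rho_A\lesssim1$, this means
$$\bar a=(1+u)\,\frac\tau{\rho_A}\qquad\text{with }|u|\lesssim\sqrt G.$$
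In particular $|u|\le1/2$, so $\inf\bar a>0$.

Put $s:=\rho/\rho_A$. Then
$$\psi(\rho\bar a/\tau)=\psi(s)+\psi(1+u)+(s-1)u.$$
By (11), $\int\psi(s)\,d\mu\lesssim G$. Next, $\psi(1+u)\le Cu^2\lesssim G$. Finally, $\int|s-1|\,d\mu\lesssim\sqrt G$, by Step 1 and the average of (9) over $l$. Thus $\int\psi(\rho\bar a/\tau)\,d\mu\lesssim G$.

Combining this with (14) and Lemma 3.4 gives $\Delta(\boldsymbol\pi)\lesssim G$. ∎

**Corollary 4.7 (Convergence of the barrier scheme).** *Under the assumptions of Theorem 4.6, the iterates of Algorithm 1 satisfy*
$$\Delta(\boldsymbol\pi^k)\le L\sqrt d\,\Big(1-\frac1C\Big(\frac{\varepsilon\tau}n\Big)^p\Big)^{k-1}\qquad(k\ge1).$$
*Given $\delta\in(0,1]$, choose $\varepsilon=\tau=\delta^2/(C_1n)$ with $C_1=C_1(d,L)$ large, and choose $\mu$ satisfying (A3) for this $\varepsilon$. Then $\langle\mathbf c,\gamma[\boldsymbol\pi^k]\rangle\le\mathrm{MOT}+\delta$ for all $k\ge C(n/\delta)^{p'}$, where $p'=p'(d)$. No constant depends on $m$, the weights or the marginals.*

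*Proof.* The penalties vanish at $\boldsymbol\pi^0$, so (A1) gives $\Delta(\boldsymbol\pi^0)\le L\sqrt d$. The objective does not increase along the iterates, so this bound holds for every $k$.

For $k\ge1$, the state $\boldsymbol\pi^k$ is optimal on all cells of the partition just used. Hence $G(\boldsymbol\pi^k)=\Delta(\boldsymbol\pi^k)-\Delta(\boldsymbol\pi^{k+1})$, and Theorem 4.6 gives the rate. The second claim follows from Lemma 3.2. ∎

**Corollary 4.8 (Two marginals).** *Let $c$ satisfy (A1) and (A2), let $\mu$ satisfy (A3), and let $\varepsilon\in(0,1]$. Consider the minimization of $\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu)$ over $\Pi(\mu,\nu)$, with the partitions of Definition 2.1. For every $\nu$, each cycle of entropic domain decomposition [7] multiplies the optimality gap by at most $1-(\varepsilon/n)^p/C$. The same holds for the hybrid scheme of [19] with gluing edge candidates.*

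*Proof.* The cell minimizers have the form required in Proposition 4.5 with $\rho_J=1$, and the sum of the cell gaps is $\varepsilon\Gamma$. Both facts follow as in Proposition 3.5 with $\rho$ fixed to $1$; see also [7].

Apply Proposition 4.5 with $\tau=1$ and $\eta=0$. On $\Pi(\mu,\nu)$, the objective differs from $\varepsilon\,\mathrm{KL}(\pi|q[\alpha])$ by a constant. The global gap is therefore at most $C(n/\varepsilon)^p\,\varepsilon\Gamma$.

After an iteration on $\mathcal J_A$, the quantity $\varepsilon\Gamma$ is the decrement of the following iteration on $\mathcal J_B$. Flow updates with gluing edge candidates preserve the marginals and do not increase the objective [19, Section 3.2]. ∎

**Remark 4.9 (Inexact cell solvers).** Theorem 4.6 holds for all states, so exact solutions are not needed. Suppose that each iteration returns admissible families whose gaps on the current partition sum to at most $\xi$. Then every iteration after the first lowers the objective by at least $\min\{1,\Delta\}/(CN^p)-2\xi$.

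## 5 Freezing without the barrier

In this section $X=[-\frac12,\frac12]^2$, with the cells translated accordingly, and $\mu$ is the Lebesgue measure. We take $m=2$, $\lambda_1=\lambda_2=\frac12$ and $c_l(x,y)=\frac12|x-y|^2$. With $a=\frac1{10}$ and $b=\frac15$, let
$$\nu_1=\tfrac12\big(\delta_{(a,b)}+\delta_{-(a,b)}\big),\qquad\nu_2=\tfrac12\big(\delta_{(-a,b)}+\delta_{-(-a,b)}\big).$$
Label the two atoms of each marginal by $+$ and $-$, in the order written.

The pairs of types $++$ and $--$ have midpoints $(0,\pm b)$ and cost $a^2/2$. The mixed pairs $+-$ and $-+$ have midpoints $(\pm a,0)$ and cost $b^2/2$. Thus $\mathrm{MOT}=a^2/2$, and the optimal plan has no mixed pairs.

We will see that the cell problems create mixed pairs near the top of the square. The two mixed types then drift apart and can no longer be re-paired.

**Theorem 5.1 (Lower bound).** *There is an absolute constant $\delta_0>0$ with the following property. Let $n\ge1/\delta_0$ be a multiple of $4$, let $\varepsilon\in(0,1]$ and $\tau\in[0,1]$, and put*
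$$\theta:=\exp\Big(-\frac{\delta_0}{n\varepsilon}\Big)+\frac\tau\varepsilon.$$
*If $n\theta\le\delta_0$, then for the above data the iterates of Algorithm 1 satisfy $\Delta(\boldsymbol\pi^k)\ge\delta_0$ for all $k\le\delta_0/\theta$.*

For $\varepsilon=n^{-2}$, $\tau=0$ and large $n$, the gap therefore stays at least $\delta_0$ for $\delta_0e^{\delta_0n}$ iterations. For $\varepsilon=\tau=n^{-2}$, Corollary 4.7 gives a bound polynomial in $n$.

*Proof.* Put $h=1/n$ and assume $\delta_0\le a/4$. In this proof, $C$ is absolute and independent of $\delta_0$.

For a state, define four measures on $X$ by
$$\gamma_{ij}(dx):=\pi_{1,x}(i)\,\pi_{2,x}(j)\,\rho(x)\,dx,\qquad i,j\in\{+,-\}.$$
Call $\chi:=\gamma_{+-}-\gamma_{-+}$ the *charge*, and let
$$Q:=\chi(\{x_1>0\})=\pi_1(\{x_1>0\}\times\{+\})-\pi_2(\{x_1>0\}\times\{+\}).$$
The mixed pairs have total mass at least $Q$. The assumptions imply $n\varepsilon\le\delta_0$ and $\tau\le\delta_0$. Lemma 3.2 therefore gives
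$$\Delta\ge\tfrac12(b^2-a^2)\,Q-C\sqrt{\delta_0}.\tag{15}$$

**Step 1: the cell minimizers.** On a composite cell $X_J$, the kernels in (4) are $\kappa_l(x)(\pm)=e^{\pm z_l}/(2\cosh z_l)$, with
$$s:=z_1-z_2=\frac{2ax_1}\varepsilon+\text{const},\qquad t:=z_1+z_2=\frac{2bx_2}\varepsilon+\text{const}.$$
Let $D:=\cosh s+\cosh t$. For some constant $Z>0$,
$$\tilde\rho:=e^{-\bar\alpha/\varepsilon}=Z\,e^{-|x|^2/(2\varepsilon)}\sqrt D.$$
By (4), $\tilde\rho=\rho\,e^{-\tau/(\varepsilon\rho)}$, and so $0\le\rho-\tilde\rho\le\tau/\varepsilon$. Up to an error of at most $\tau/\varepsilon$, the densities of the four types are therefore
$$\tilde\gamma_{+-}=\frac{\tilde\rho\,e^{s}}{2D},\qquad\tilde\gamma_{-+}=\frac{\tilde\rho\,e^{-s}}{2D},\qquad\tilde\gamma_{++}=\frac{\tilde\rho\,e^{t}}{2D},\qquad\tilde\gamma_{--}=\frac{\tilde\rho\,e^{-t}}{2D}.$$
Let $m_J:=\int_{X_J}\rho\,dx$ and $\theta_J:=\theta\,(m_J+\mu(X_J))$. In each iteration the $\theta_J$ sum to $2\theta$. We establish three properties of the cell minimizers.

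**(F1)** *If $X_J\subset\{|x_1|\le a/4\}$, then the charge of its left half is at most $C\theta_J$, and the charge of its right half is at least $-C\theta_J$.*

Let $\tilde\chi:=\tilde\rho\sinh(s)/D$. Where $s>0$,
$$\varepsilon\,\partial_1\log\tilde\chi=-x_1+2a\Big(\coth s-\frac{\sinh s}{2D}\Big)\ge\frac{3a}4.$$
The function $s$ increases with $x_1$, and $|\tilde\chi|\le\rho$. Comparing $x$ with $x+(h,0)$ shows that the positive part of $\tilde\chi$ has mass at most $e^{-3ah/(4\varepsilon)}m_J$ on the left half. The statement for the right half is symmetric.

For the other two properties, let $X_J$ be a $2\times2$ cell contained in $\Omega:=\{|x_1|\le a/4,\ x_2\ge a+b\}$.

**(F2)** *Up to mass $C\theta_J$, the type $+-$ lies in the lower right basic cell of $X_J$, and the type $-+$ lies in the lower left one.*

Indeed, $\varepsilon\,\partial_1\log\tilde\gamma_{+-}\ge a-x_1\ge3a/4$ and $\varepsilon\,\partial_2\log\tilde\gamma_{+-}\le b-x_2\le-a$. Compare translates as in (F1). The other type is symmetric.

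**(F3)** *Solving the cell problem lowers $\gamma_{+-}(X_J)$ by at most $C\theta_J$.*

We have $D\ge\frac12e^{|t|}$ and $D\ge\frac12e^{|s|}$. Let $w$ and $w'$ be the lower right and lower left corners of $X_J$. For $x,x'\in X_J$,
$$
\begin{aligned}
\tilde\gamma_{++}(x)\,\tilde\gamma_{--}(x')&\le\tfrac12Z^2\exp\Big(\frac{-|x|^2-|x'|^2+2b(x_2-x_2')}{2\varepsilon}\Big),\\
\tilde\rho(w)\,\tilde\rho(w')&\ge\tfrac12Z^2\exp\Big(\frac{-|w|^2-|w'|^2+4ah}{2\varepsilon}\Big).
\end{aligned}
$$
On $\Omega$ the first exponent decreases in $x_2$ and in $x_2'$, so it is largest on the lower edge of the cell. Moreover, $x_1^2$ varies by at most $ah$ on the cell. Hence
$$\tilde\gamma_{++}(x)\,\tilde\gamma_{--}(x')\le e^{-ah/\varepsilon}\,\tilde\rho(w)\,\tilde\rho(w').$$
The function $\varepsilon\log\tilde\rho$ is $C$-Lipschitz. Averaging over corner squares of side $h/C$ shows that $\tilde\rho(w)$ and $\tilde\rho(w')$ are at most $Ce^{ah/(4\varepsilon)}m_J/h^2$. Integrating in $x$ and $x'$ and taking a square root, we find
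$$\min\{\gamma_{++}(X_J),\gamma_{--}(X_J)\}\le C\theta_J.$$
The cell problem preserves the marginal masses $(\gamma_{+-}+\gamma_{++})(X_J)$ and $(\gamma_{+-}+\gamma_{--})(X_J)$. Both are at least the previous value of $\gamma_{+-}(X_J)$. This proves (F3).

**Step 2: the charge cannot flow back.** Since $4$ divides $n$, no cell of $\mathcal J_A$ crosses the axis $x_1=0$. Odd iterations therefore leave $Q$ unchanged.

In an even iteration, $Q$ changes by the change of the charge in the column $\{0<x_1<h\}$. This column is a union of left halves of cells of $\mathcal J_A$. By (F1), its charge before the iteration is at most $C\theta$. It is also a union of right halves of cells of $\mathcal J_B$, so its charge afterwards is at least $-C\theta$. Thus $Q$ decreases by at most $C\theta$ per iteration.

**Step 3: a fixed amount of charge separates.** Let $k\le n/100$ be even. Consider a cell $J^k\in\mathcal J_B$ that crosses the axis and lies in $\{0.3\le x_2\le0.4\}$. For large $n$ there are at least $n/30$ such cells.

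For $1\le j<k$, let $J^j$ be the translate of $J^k$ by $(k-j)(-h,h)$. It lies in $\Omega$ and belongs to the partition used in iteration $j$. The lower right basic cell of $J^j$ belongs to $J^{j+1}$.

Initially, $\gamma_{+-}(X_{J^1})=h^2$. Apply (F3) and (F2) along the sequence $J^1,\dots,J^k$. After iteration $k$, the charge in the right half of $X_{J^k}$ is at least
$$h^2-C\sum_{j=1}^k\theta_{J^j},$$
where $\theta_{J^j}$ is evaluated in iteration $j$. For these cells, use this bound in Step 2 in place of (F1).

A given cell in a given iteration belongs to at most one such sequence, so the additional errors sum to at most $Cn\theta$. For large $n$ there are at least $n/300$ admissible values of $k$. It follows that
$$Q(\boldsymbol\pi^K)\ge\frac1{9000}-CK\theta\qquad\text{for all }K\ge n.$$
Take $K=\lfloor\delta_0/\theta\rfloor\ge n$. If $\delta_0$ is small enough, (15) gives $\Delta(\boldsymbol\pi^K)\ge\delta_0$. Since $\Delta$ does not increase along the iterates, the same holds for all $k\le K$. ∎

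## 6 Conclusion

For barycentric costs satisfying Assumption 2.2, domain decomposition solves multi-marginal transport to accuracy $\delta$ in a number of iterations that is polynomial in $n/\delta$ in fixed dimension and independent of the number of marginals. The scheme decomposes the space of the barycenter and uses a logarithmic barrier to keep its density away from zero. Without the barrier it can need exponentially many iterations, already for two measures with two atoms each.

The exponent produced by our proof is certainly not optimal, and we have not tested the scheme numerically. It would be interesting to find the best balance between $\varepsilon$ and $\tau$, to combine the barrier with a coarse-to-fine strategy, and to treat costs without barycentric structure, such as the Coulomb cost.
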